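# The optimal correction of an approximate reversible MCMC in terms of the asymptotic variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) and delayed-acceptance (DA) build consistent estimators from the same two ingredients: an approximate reversible Markov kernel and unbiased weight estimators. We find the least asymptotic variance that any regular algorithm can obtain from these ingredients. The state space is general, and adaptation, restarts, populations and arbitrary post-processing are allowed. For a prescribed allocation of the simulations over the state space, the optimum is reached by IS correction of a Barker chain with control variates. For a prescribed total cost, it is given by an optimal transport problem, and under a spectral gap and a moment condition a single self-tuning algorithm attains it. A five-state example shows that the optimum can beat IS, DA and the best weighted ensemble method by an arbitrarily large factor.

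## 1. Introduction

Let $K$ be a Markov kernel on $\mathbf T$, reversible with respect to a probability $\mu$. We think of $\mu$ as an approximation of the $\theta$-marginal of a probability $\nu$, whose expectation $\nu(f)$ is wanted. Suppose that at any $\theta\in\mathbf T$ we can simulate a pair $(W,Z)\sim Q_\theta$ in $[0,\infty)\times\mathbb R$ such that
$$
\nu(f)=\frac{\mu(QZ)}{\mu(QW)},\qquad c_\xi:=\mu(QW)\in(0,\infty),\qquad \mu(Q|Z|)<\infty. \tag{1}
$$
In the framework of Franks and Vihola [10], this pair is $(\xi(1),\xi(f))$, and it may come from a particle filter. We speak of *exact weights* if $(W,Z)=c_\xi\,(w(\theta),w(\theta)f(\theta))$ with $w=d\nu/d\mu$.

### 1.1. Importance sampling and delayed-acceptance

IS correction runs the $K$-chain, draws $(W_k,Z_k)$ at each state, and returns $\sum_kZ_k/\sum_kW_k$. Set
$$
D:=c_\xi^{-1}\big(Z-\nu(f)W\big),\qquad F(\theta):=Q_\theta D,\qquad v(\theta):=\operatorname{var}_{Q_\theta}(D),
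$$
so that $\mu(F)=0$. The asymptotic variance of IS is [18]
$$
\mathbb V^{\rm IS}=\operatorname{var}(K,F)+\mu(v),
$$
where $\operatorname{var}(K,F)$ is the asymptotic variance of the averages of $F$ along the $K$-chain.

DA [7] proposes $\theta'\sim K_\theta$, draws $(W',Z')\sim Q_{\theta'}$, accepts with probability $\min\{1,W'/W\}$, and averages $Z/W$ along the resulting chain.

Franks and Vihola compare these two corrections, and show that either can be arbitrarily better than the other. Neither is therefore the best use of $K$ and $Q$ in general. We ask what the best use is.

### 1.2. A weighted Barker chain

The answer lies in the following family of algorithms. Given $h:\mathbf T\to(0,\infty)$ and $g:\mathbf T\to\mathbb R$, write
$$
s_g(\theta,\theta'):=\frac{h(\theta)g(\theta)+h(\theta')g(\theta')}{h(\theta)+h(\theta')}.
$$

**Algorithm 1.** The inputs are functions $h,r:\mathbf T\to(0,\infty)$ and $g,m:\mathbf T\to\mathbb R$, and a probability $\lambda\ll\mu$. Draw $\Theta_0\sim\lambda$. For $k=1,\dots,N$:

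1. Draw $Y_k\sim K_{\Theta_{k-1}}$. Set $\Theta_k=Y_k$ with probability $h(Y_k)/[h(\Theta_{k-1})+h(Y_k)]$, and $\Theta_k=\Theta_{k-1}$ otherwise.
2. Round $r(\Theta_k)/h(\Theta_k)$ at random to an adjacent integer $M_k$, preserving the mean. Draw $(W_k^{(i)},Z_k^{(i)})\sim Q_{\Theta_k}$ independently for $i\le M_k$.
3. With $h,r,m$ evaluated at $\Theta_k$, set
$$
C_k=\frac1r\sum_{i=1}^{M_k}W_k^{(i)},\qquad
A_k=\frac1r\sum_{i=1}^{M_k}\big(Z_k^{(i)}-m\big)+\frac mh+s_g(\Theta_{k-1},Y_k)-g(\Theta_k).
$$

Return $\sum_kA_k/\sum_kC_k$.

Step 1 is Barker's rule [2] for the target $h\mu$. The functions $h$ and $r$ decide where $K$ and $Q$ are simulated, while $g$ and $m$ contribute control variates of mean zero. As in IS, the weight estimators have no effect on the trajectory.

### 1.3. The optimal asymptotic variance

Let $\mathsf S(d\theta,d\theta'):=\mu(d\theta)K_\theta(d\theta')$. A *flow* is a function $J\in L^2(\mathsf S)$ such that, almost everywhere,
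$$
J(\theta,\theta')=-J(\theta',\theta),\qquad \int K_\theta(d\theta')J(\theta,\theta')=F(\theta).
$$
It carries the positive part of $F\mu$ to the negative part along transitions of $K$. Denote the set of flows by $\mathcal J$. If a draw from $K$ costs $c_K>0$ and a draw from $Q$ costs $c_Q>0$, define
$$
\tau:=\inf_{J\in\mathcal J}\int\mu(d\theta)\sqrt{\operatorname{var}_{K_\theta}\big(J(\theta,\cdot)\big)},\qquad
\mathbb V^{\rm opt}:=\Big(\sqrt{c_K}\,\tau+\sqrt{c_Q}\,\mu(\sqrt v)\Big)^2. \tag{2}
$$

We consider all schemes that access $K$ and $Q$ by simulation and are *regular*, meaning that their limit law is stable under small changes of $K$ and $Q$ (Definition 3). This excludes, for instance, a constant output that happens to equal $\nu(f)$. Theorems 11 and 14 give the following.

**Corollary 1.** *Suppose $K$ has a spectral gap, $\mu(Q(W^4+Z^4))<\infty$, and the initial law $\lambda$ has a bounded density with respect to $\mu$.*

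1. *Every regular scheme of expected cost at most $n+o(n)$ has asymptotic variance at least $\mathbb V^{\rm opt}$.*
2. *A self-tuning version of Algorithm 1, which is given only $\lambda,c_K,c_Q$, is such a scheme, and its asymptotic variance equals $\mathbb V^{\rm opt}$.*

### 1.4. Previous work

IS is compared with DA and pseudo-marginal chains in [10], and with the independence sampler in [8]. These are comparisons of particular estimators.

Optimality results are known within several fixed families. Greenwood and Wefelmeyer [11] show that empirical averages are efficient when the data are one trajectory of a reversible chain, which corresponds to $h=1$ below. Delmas and Jourdain [9] introduce the control variate $s_g-g$, which generalises waste recycling. They show that the best $g$ solves the Poisson equation, and compute the resulting variance. For exact weights, our variance formula (6) is essentially theirs. What we add is that, with Barker's rule, no other regular algorithm with the same allocation improves on it.

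Webber, Aristoff and Simpson [20] find the least asymptotic variance of weighted ensemble methods, which split and kill copies of the $K$-chain and do not need reversibility. Their optimum is the squared value of the integral in (2) at one particular flow. Chak, Lelièvre, Stoltz and Vaes [6] optimise the importance distribution for overdamped Langevin dynamics, explicitly in dimension one. Estimators that exploit reversibility are also used in computational physics, notably Bennett's acceptance ratio [4] and transition matrix Monte Carlo [19].

We borrow several further ideas. Regularity and least favourable perturbations come from the theory of efficient estimation [17]; see [1] for adaptive experimental designs. The term $\mu(\sqrt v)$ is Neyman's allocation [14]. Transport problems in flow form go back to Beckmann [3], and their link with optimal conductivities is studied in [5].

### 1.5. Outline

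Section 2 defines regular schemes. Section 3 treats a prescribed allocation (Theorem 7). Section 4 treats a prescribed cost (Theorems 11 and 14). Section 5 discusses the scope of the results. The proofs are in Appendices A–D, and the example is in Appendix E.

## 2. Notation and definitions

### 2.1. Notation

The space $\mathbf T$ is standard Borel. An *instance* is a triple $(\mu,K,Q)$, where $K$ is $\mu$-reversible and $\mu$-irreducible and $Q$ satisfies the integrability conditions in (1). The ratio in (1) defines the value $\nu(f)$ of the instance.

For functions $s,\tilde s$ on $\mathbf T^2$, put
$$
Ks(\theta):=\int K_\theta(d\theta')s(\theta,\theta'),\qquad \Gamma(s,\tilde s):=K(s\tilde s)-(Ks)(K\tilde s),\qquad \Gamma(s):=\Gamma(s,s).
$$
We write $\langle\cdot,\cdot\rangle_h$ for the inner product of $L^2(h\mu)$, and $[x]_p$ for $x$ clipped to $[-p,p]$. The set of measurable functions on $\mathbf T$ that are bounded and bounded below by a positive constant is denoted $\mathcal H$. A ratio estimator with zero denominator is set to zero.

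### 2.2. Definitions

**Definition 2 (Scheme).** A *scheme* is a sequence of randomised procedures indexed by $n$. On the basis of its past, the procedure repeatedly picks a point $\theta$ and *calls* $K$ or $Q$ there, receiving a fresh draw from $K_\theta$ or $Q_\theta$. It stops almost surely and returns an estimate $E_n$. Its rules are the same for all instances. At the instance under study, its expected number of calls is $O(n)$.

A *direction* is a pair $(s,t)$ of bounded measurable functions, where $s$ is symmetric on $\mathbf T^2$ and $t$ is a function of $(\theta,W,Z)$. For small $\epsilon$, it defines a perturbed instance by
$$
K^\epsilon=\frac{1+\epsilon s}{1+\epsilon Ks}\,K,\qquad \mu^\epsilon\propto(1+\epsilon Ks)\,\mu,\qquad Q^\epsilon=\frac{1+\epsilon t}{1+\epsilon Qt}\,Q.
$$
The kernel $K^\epsilon$ is $\mu^\epsilon$-reversible because $(1+\epsilon s)\mathsf S$ is symmetric. Expanding (1) gives
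$$
\nu^\epsilon(f)=\nu(f)+\epsilon\,[\ell_K(s)+\ell_Q(t)]+O(\epsilon^2), \tag{3}
$$
where $\ell_K(s):=\mu(F\,Ks)$ and $\ell_Q(t):=\mu(\operatorname{cov}_Q(D,t))$.

**Definition 3 (Regularity).** A scheme is *regular* at an instance if there is a real random variable $U$ with the following property. For every direction, when the $n$th procedure is run on the instance perturbed by $\epsilon=n^{-1/2}$, the error $\sqrt n\,[E_n-\nu^\epsilon(f)]$ converges in distribution to $U$. The *asymptotic variance* of the scheme is $\mathbb V:=\mathbb E[U^2]$.

A scheme may be tuned with full knowledge of the unperturbed instance. It is only required to remain valid nearby. The next result, proved in Appendix A, shows that exact Markov chain methods have this property.

**Proposition 4.** *Let $(X_k)$ be a Markov chain whose transition $L$ is simulated with a bounded number of calls. Let $\pi$ be an ergodic invariant probability, and let $X_0$ have a fixed law $\ll\pi$. Let $A,C\in L^1(\pi)$ satisfy $\pi(C)>0$ and $R:=(A-\nu(f)C)/\pi(C)\in L^2(\pi)$. Assume:*

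- *(a) In each direction and for small $\epsilon$, the perturbed transition $L^\epsilon$ has an invariant probability $\pi^\epsilon$ with $\|d\pi^\epsilon/d\pi-1\|_\infty=O(\epsilon)$ and $\pi^\epsilon(A)/\pi^\epsilon(C)=\nu^\epsilon(f)$.*
- *(b) There are $U_j\in L^2(\pi)$ such that $R_j:=R-(1-L)U_j\to0$ in $L^2(\pi)$ and*
$$\lim_j\limsup_N\frac1N\,\mathbb E_\pi\Big[\Big(\sum_{k\le N}R_j(X_k)\Big)^2\Big]=0.$$

*Then for $H>0$ and $N=\lfloor Hn\rfloor$, the scheme $E_n=\sum_{k\le N}A(X_k)/\sum_{k\le N}C(X_k)$ is regular, with*
$$
\mathbb V=H^{-1}\lim_j\mathbb E_\pi\big[(U_j(X_1)-LU_j(X_0))^2\big].
$$

**Remark 5.** Condition (b) holds if $L$ is reversible and $\operatorname{var}(L,R)<\infty$, with $R_j$ the spectral projection of $R$ on $(1-1/j,1]$. Condition (a) holds for IS, where $\pi=\mu\otimes Q$. It holds for DA, where $\pi\propto W\cdot(\mu\otimes Q)$ and, as in [10], $W=0$ implies $Z=0$. It also holds for parallel tempering with proposal $K$ and targets $w^\beta\mu$. A pseudo-marginal chain whose proposal is reversible for the prior is DA with $K$ equal to that proposal.

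## 3. Optimal correction for a given allocation

A scheme *respects the allocation* $(h,r)$ if, for every bounded measurable $\psi\ge0$,
$$
\limsup_n\frac1n\,\mathbb E\sum_{\text{calls to }K}\psi(\theta)\le\mu(h\psi),\qquad
\limsup_n\frac1n\,\mathbb E\sum_{\text{calls to }Q}\psi(\theta)\le\mu(r\psi).
$$
Here $\theta$ is the location of the call, and expectations refer to the unperturbed instance. Thus $n$ steps of IS respect $(1,1)$. Likewise $n$ steps of DA respect $(w^*,Kw^*)$, where $w^*=QW/c_\xi$ is the marginal weight.

**Assumption 6.** The functions $h,r$ are positive and $\mu$-integrable, and $\mu(Q(D^2)/h)<\infty$.

Let $B$ be the Barker kernel of Step 1, so that $Bg=Ks_g$, and set
$$
\varphi:=F/h,\qquad \Sigma(h):=\sum_{k\ge1}\langle\varphi,B^k\varphi\rangle_h\in[0,\infty]. \tag{4}
$$
The terms are non-negative (Lemma 16). Multiplying $W,Z,g,m$ by a common constant does not change the output of Algorithm 1, so we write formulas involving $g$ and $m$ for $c_\xi=1$.

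**Theorem 7.** *Under Assumption 6, the infimum of $\mathbb V$ over regular schemes respecting $(h,r)$ is*
$$
\Sigma(h)+\mu(v/r). \tag{5}
$$
*When finite, it is approached by Algorithm 1. More precisely, suppose that (5) is finite, $r/h$ is bounded, $g\in L^2(h\mu)$ and $\mu((F-m)^2/r)<\infty$. Then Algorithm 1 with $N=\lfloor n\mu(h)\rfloor$ is regular, respects $(h,r)$, and has*
$$
\mathbb V=\Sigma(h)+\mu(v/r)+e(g)+\tilde e(m). \tag{6}
$$
*Here $0\le\tilde e(m)\le\mu((F-m)^2/r)$, and*
$$
e(g):=\Sigma(h)+\langle\varphi,\varphi\rangle_h-2\langle\varphi,g\rangle_h+\langle g,(1-B)g\rangle_h
$$
*has infimum zero over $g$.*

**Remark 8.** The proof is in Appendix B. We note three consequences.

1. If $h=1$, then $B=(1+K)/2$ and $\Sigma(1)=\operatorname{var}(K,F)$. So IS is optimal for its own allocation, and can be improved only by moving the calls elsewhere.
2. Peskun's ordering [15] favours the Metropolis rule over Barker's for plain averages. This advantage disappears once the estimator is optimised: no regular estimator computed from a Metropolis run, including its rejected proposals, goes below (5).
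3. The locations of the calls in Algorithm 1 depend only on $(h,r)$. The same run therefore approaches the bound for every $f$, with only the control variates changing.

For exact weights, a factor of two can be had without choosing any control variate.

**Corollary 9.** *Suppose the weights are exact, Assumption 6 holds, and $\Sigma(h)<\infty$. Run Step 1 of Algorithm 1 for $\lfloor n\mu(h)\rfloor$ iterations, and return*
$$
\sum_k s_{wf/h}(\Theta_{k-1},Y_k)\Big/\sum_k s_{w/h}(\Theta_{k-1},Y_k).
$$
*The asymptotic variance is $2\Sigma(h)-\langle\varphi,B\varphi\rangle_h$. This is at most twice that of any regular scheme respecting $(h,r)$.*

For DA with exact positive weights, the comparison of the Metropolis and Barker rules in [13, Thm. 4] reads $\Sigma(w)\le\mathbb V^{\rm DA}\le2\Sigma(w)+\operatorname{var}_\nu(f)$. Theorem 7 identifies the left side as the best possible variance for the allocation of DA.

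## 4. Optimal correction for a given cost

### 4.1. A transport formula

A scheme has *unit budget* if its expected total cost is at most $n+o(n)$.

**Assumption 10.** We have $\mu(Q(D^2))<\infty$ and $\mathbb V^{\rm IS}<\infty$.

**Theorem 11.** *Under Assumption 10, the infimum of $\mathbb V$ over regular schemes with unit budget is $\mathbb V^{\rm opt}$. Moreover,*
$$
\Sigma(h)=\min_{J\in\mathcal J}\mu\big(\Gamma(J)/h\big)\qquad\text{for all }h\in\mathcal H, \tag{7}
$$
*and*
$$
\tau=\inf_{h\in\mathcal H}\sqrt{\mu(h)\Sigma(h)}=\sup\big\{\ell_K(s):s\text{ bounded and symmetric},\ \Gamma(s)\le1\text{ on }\mathbf T\big\}. \tag{8}
$$

**Remark 12.** The proof is in Appendix C. Let $J_1$ be a minimiser in (7) for $h=1$. If $(1-K)\hat u=F$ has a solution in $L^2(\mu)$, we may take $J_1(\theta,\theta')=\hat u(\theta)-\hat u(\theta')$. Then
$$
\tau^2\le\mu\big(\sqrt{\Gamma(J_1)}\big)^2\le\mu\big(\Gamma(J_1)\big)=\operatorname{var}(K,F). \tag{9}
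$$

1. For $\nu=\mu$, the middle term is the optimal weighted ensemble variance per call [20, Thm. 3.1]. Splitting redistributes the effort along the flow $J_1$. Reversibility lets one change the flow as well, which can gain an unbounded factor (Appendix E).
2. We have $\tau^2=\operatorname{var}(K,F)$ if and only if $\Gamma(J_1)$ is a.e. constant. Necessity follows from (9). Conversely, suppose $\Gamma(J_1)=c$. Minimality of $J_1$ over the affine set $\mathcal J$ gives $c=\mu(\Gamma(J_1,J))\le\sqrt c\,\mu(\sqrt{\Gamma(J)})$ for every flow $J$.

On a graph, $\tau$ is comparable to a Wasserstein distance.

**Proposition 13.** *Let $\mathbf T$ be finite, with $\mu$ of full support. Suppose $K(\theta,\theta)\ge1/2$ for all $\theta$, and that every non-zero off-diagonal entry of $K$ is at least $\kappa$. Let $\mathcal W$ be the least cost of transporting $F^+\mu$ to $F^-\mu$ in the graph distance of $K$. Then*
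$$
2\mathcal W\le\tau\le2\mathcal W/\sqrt\kappa.
$$

In the setting of [10], $F\mu$ is the $\theta$-marginal of $(f-\nu(f))\nu$. For a given graph, these bounds therefore depend on the approximate chain only through $\kappa$, however slowly that chain mixes.

### 4.2. Attainment without knowledge of the instance

The near-optimal inputs of Algorithm 1 depend on the instance. They can be learned at no asymptotic cost.

**Theorem 14.** *Fix $c_K,c_Q>0$ and a probability $\lambda$ on $\mathbf T$. There is one scheme that is regular, has unit budget, and has limit law $\mathcal N(0,\mathbb V^{\rm opt})$ at every instance satisfying the following conditions:*

- *(a) $\lambda\ll\mu$, with bounded density;*
- *(b) $\langle g,(1-K)g\rangle_{L^2(\mu)}\ge\gamma\operatorname{var}_\mu(g)$ for some $\gamma>0$ and all $g\in L^2(\mu)$;*
- *(c) $\mu(Q(W^4+Z^4))<\infty$.*

The scheme, described in Appendix D, does not know the constants in (a)–(c).

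## 5. Discussion

The choice between IS and DA combines two decisions: where to simulate, and whether the noisy weights should drive the chain. Theorem 7 separates them. For any allocation covered by the theorem, the optimum is approached by a chain that never sees the weights. So the parallel weighting phase of IS need not cost anything in asymptotic variance.

The lower bounds apply to schemes that use $K$ and $Q$ through fresh draws. They do not cover methods whose validity rests on further structure, such as gradients of the density of $\mu$, or shared random numbers inside the simulators.

The results are also asymptotic. Proposition 13 shows that energy barriers need not inflate the optimal asymptotic variance, but they may greatly delay the regime in which it is relevant. The tuning procedure in Theorem 14 establishes attainability, and we make no claim about its performance at practical budgets.

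## Appendix A. Proofs for regular schemes

**Lemma 15.** *For a regular scheme and a direction $(s,t)$, set $\ell:=\ell_K(s)+\ell_Q(t)$ and*
$$
I:=\limsup_n\frac1n\,\mathbb E\Big[\sum_{\text{calls to }K}\Gamma(s)(\theta)+\sum_{\text{calls to }Q}\operatorname{var}_{Q_\theta}(t)\Big].
$$
*Then $\mathbb V\ge2\ell-I$.*

*Proof.* Uniformly in $\theta$,
$$
\mathrm{KL}(K_\theta\|K^\epsilon_\theta)=\log(1+\epsilon Ks)-K\log(1+\epsilon s)=\tfrac12\epsilon^2\Gamma(s)+O(\epsilon^3),
$$
and similarly for $Q$. Fix $a>0$. Let $P_n$ and $P_n'$ be the laws of the whole run for $\epsilon=0$ and $\epsilon=a/\sqrt n$. Their log-likelihood ratio is a sum of uniformly bounded terms, one per call, since the decision rules cancel. The expected number of calls is $O(n)$, so optional stopping gives
$$
\limsup_n\mathrm{KL}(P_n\|P_n')\le a^2I/2.
$$

By (3) and regularity in the direction $(as,at)$, the variable $\sqrt n\,[E_n-\nu(f)]$ converges to $U$ under $P_n$, and to $U+a\ell$ under $P_n'$. Let $\chi(x):=p\tanh(x/p)$. Apply the entropy inequality
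$$
\mathbb E_P[G]-\log\mathbb E_{P'}[e^G]\le\mathrm{KL}(P\|P')
$$
to $G=-a\chi(\sqrt n\,[E_n-\nu(f)])$, and let $n\to\infty$. This gives
$$
-a\,\mathbb E\chi(U)-\log\mathbb E\,e^{-a\chi(U+a\ell)}\le a^2I/2.
$$
As $a\to0$, the left side is $a^2[\ell\,\mathbb E\chi'(U)-\frac12\operatorname{var}\chi(U)]+o(a^2)$. Since $\operatorname{var}\chi(U)\le\mathbb V$, we obtain $2\ell\,\mathbb E\chi'(U)-\mathbb V\le I$. Let $p\to\infty$. ∎

*Proof of Proposition 4.* We use a martingale approximation in the manner of [12]. Set $d_k^{(j)}:=U_j(X_k)-LU_j(X_{k-1})$. Then
$$
\sum_{k\le N}R(X_k)=\sum_{k\le N}d_k^{(j)}+LU_j(X_0)-LU_j(X_N)+\sum_{k\le N}R_j(X_k).
$$
Comparing two values of $j$ and using (b) shows that $d_1^{(j)}$ is Cauchy in $L^2$ under stationarity. The limits $d_k$ are stationary martingale differences, and $\sum_{k\le N}[R(X_k)-d_k]$ is $o(\sqrt N)$ in $L^2$. By the ergodic theorem for the denominator,
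$$
\sqrt n\,[E_n-\nu(f)]=\frac{\sqrt n}{N}\sum_{k\le N}d_k+o_P(1). \tag{10}
$$
This remains true for an initial law $\ll\pi$.

Fix a direction, and let $\ell$ be as in Lemma 15. Let $G_k$ be the sum of the terms $s-Ks$ and $t-Qt$ over the calls of step $k$. The likelihood ratio of that step is $1+\epsilon G_k+\epsilon^2T_k^\epsilon$, where $G_k$ and $T_k^\epsilon$ are uniformly bounded martingale differences. For $\epsilon=n^{-1/2}$, the log-likelihood ratio of the run is therefore
$$
n^{-1/2}\sum_{k\le N}G_k-\tfrac12H\,\mathbb E_\pi[G_1^2]+o_P(1). \tag{11}
$$
By the martingale central limit theorem, (10) and (11) are jointly asymptotically normal. Their variances are $\mathbb V=\mathbb E_\pi[d_1^2]/H$ and $H\,\mathbb E_\pi[G_1^2]$, and their covariance is $\mathbb E_\pi[d_1G_1]$.

We claim that this covariance is $\ell$. Write $d\pi^\epsilon/d\pi=1+\epsilon q_\epsilon$, with $q_\epsilon$ uniformly bounded. Expanding $\pi^\epsilon(L^\epsilon U_j-U_j)=0$ yields
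$$
\mathbb E_\pi[d_1^{(j)}G_1]=\mathbb E_\pi[U_j(X_1)G_1]=\lim_{\epsilon\to0}\pi\big(q_\epsilon(R-R_j)\big).
$$
By (a) and (3), $\pi(q_\epsilon R)=\pi^\epsilon(R)/\epsilon\to\ell$. Since $R_j\to0$ in $L^2(\pi)$, the claim follows.

Le Cam's third lemma [17, Ex. 6.7] applies when a statistic and the log-likelihood ratio are jointly asymptotically normal, and the limiting mean of the latter is minus half its variance. It states that under the alternative, the limit of the statistic is shifted by the covariance. Hence (10) converges to $\mathcal N(\ell,\mathbb V)$ under the perturbed instances. Together with (3), this proves regularity. ∎

## Appendix B. Proofs for a given allocation

Below, $h'$ and $g'$ denote values at $\theta'$. The kernel $B$ is $h\mu$-reversible, with
$$
\langle g,(1-B)g\rangle_h=\frac12\int\frac{hh'}{h+h'}\,(g-g')^2\,d\mathsf S. \tag{12}
$$
By irreducibility, this vanishes only for constant $g$. Set $u_j:=\sum_{i=0}^{j-1}B^i\varphi$.

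The next lemma shows that the functions $s_g$ appearing in the control variates are also the least favourable directions. This is why the upper and lower bounds agree.

**Lemma 16.** *Under Assumption 6, $B$ is a positive operator on $L^2(h\mu)$, and for $g\in L^2(h\mu)$,*
$$
\int hs_g^2\,d\mathsf S=\langle g,Bg\rangle_h,\qquad \mu\big(h\Gamma(s_g)\big)=\langle g,B(1-B)g\rangle_h. \tag{13}
$$
*Moreover,*
$$
\Sigma(h)=\sup_{g\text{ bounded}}\big\{2\ell_K(s_g)-\mu\big(h\Gamma(s_g)\big)\big\}. \tag{14}
$$

*Proof.* Symmetry of $\mathsf S$ and $s_g$ gives
$$
\langle g,Bg\rangle_h=\int\frac{hg+h'g'}2\,s_g\,d\mathsf S=\int\frac{h+h'}2\,s_g^2\,d\mathsf S=\int hs_g^2\,d\mathsf S.
$$
This proves positivity. As $Ks_g=Bg$, it also proves (13).

Let $\rho$ be the spectral measure of $\varphi$ under $B$. Since $\langle\varphi,1\rangle_h=0$, it is carried by $[0,1)$, and
$$
\Sigma(h)=\int\frac{x}{1-x}\,\rho(dx).
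$$
The expression in (14) equals $2\langle\varphi,Bg\rangle_h-\langle g,B(1-B)g\rangle_h$. It is continuous on $L^2(h\mu)$, so we may take the supremum over that space. Completing the square bounds it by $\Sigma(h)$. At $g=u_j$ it equals $\int x(1-x^{2j})(1-x)^{-1}\rho(dx)$, which increases to $\Sigma(h)$. ∎

*Proof of Theorem 7.* **Lower bound.** By Lemma 15, a regular scheme respecting $(h,r)$ satisfies
$$
\mathbb V\ge\big[2\ell_K(s)-\mu(h\Gamma(s))\big]+\big[2\ell_Q(t)-\mu(r\operatorname{var}_Q t)\big]
$$
in every direction. By (14), the supremum of the first bracket is at least $\Sigma(h)$.

For the second, take $t=\mathbf 1\{r\ge1/p\}[D]_p/r$. Both $[D]_p$ and $D-[D]_p$ are non-decreasing in $D$, so
$$
\operatorname{cov}_Q(D,[D]_p)\ge\operatorname{var}_Q([D]_p). \tag{15}
$$
The second bracket is thus at least $\mu(\mathbf 1\{r\ge1/p\}\operatorname{var}_Q([D]_p)/r)$. Fatou's lemma as $p\to\infty$ gives the lower bound (5).

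**Variance of Algorithm 1.** Let $H:=\mu(h)$, and let $X_k$ collect $\Theta_{k-1}$ and all variables generated in iteration $k$. This chain is ergodic because $B$ is. It respects $(h,r)$ by the ergodic theorem and bounded convergence.

At any perturbed instance, the stationary law of $\Theta_k$ is $h\mu^\epsilon/\mu^\epsilon(h)$, and
$$
\pi^\epsilon(A)=\frac{\mu^\epsilon(Q^\epsilon Z)}{\mu^\epsilon(h)},\qquad \pi^\epsilon(C)=\frac{\mu^\epsilon(Q^\epsilon W)}{\mu^\epsilon(h)}.
$$
Since $M_k$ is bounded, $d\pi^\epsilon/d\pi=1+O(\epsilon)$ uniformly. This verifies condition (a) of Proposition 4.

Next, $R(X_k)=H[\varphi(\Theta_k)+\Delta_k]$, where
$$
\Delta_k:=s_g(\Theta_{k-1},Y_k)-g(\Theta_k)+\eta_k,\qquad
\eta_k:=\frac1r\sum_{i\le M_k}\big(D_k^{(i)}-F\big)+(F-m)\Big(\frac{M_k}r-\frac1h\Big),
$$
and the functions in $\eta_k$ are evaluated at $\Theta_k$. The $\Delta_k$ are square-integrable martingale differences.

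Take $U_j(X_k):=H[u_j(\Theta_k)+\Delta_k]$. Then $LU_j(X_k)=HBu_j(\Theta_k)$, so $R_j(X_k)=HB^j\varphi(\Theta_k)$. This tends to zero in $L^2$. Its asymptotic variance is at most $2H\int x^{2j}(1-x)^{-1}\rho(dx)$, which also tends to zero. Thus (b) holds, and the scheme is regular.

The variable $H^{-1}[U_j(X_1)-LU_j(X_0)]$ is the sum of
$$
s_{u_j}(\Theta_0,Y_1)-Bu_j(\Theta_0),\qquad (u_j-g)(\Theta_1)-s_{u_j-g}(\Theta_0,Y_1),\qquad \eta_1.
$$
These are orthogonal, being the martingale increments for the proposal, the acceptance decision and Step 2. By (13), $H$ times their stationary second moments are, respectively,
$$
\langle u_j,B(1-B)u_j\rangle_h,\qquad \langle u_j-g,(1-B)(u_j-g)\rangle_h,\qquad \mu(v/r)+\tilde e(m).
$$
Here $\tilde e(m):=\mu(h\varsigma(F-m)^2/r^2)$, where $\varsigma(\theta):=\operatorname{var}(M_1\mid\Theta_1=\theta)$ is at most $r(\theta)/h(\theta)$. By the spectral representation, the first two quantities converge to $\Sigma(h)$ and $e(g)$. This proves (6), and shows that $e\ge0$. Also,
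$$
e(u_i)=\int\frac{x^{2i}}{1-x}\,\rho(dx)\longrightarrow0. \tag{16}
$$

So $g=u_i$ and $m=F$ approach (5). If $r/h$ is unbounded, use $\min\{r,ph\}$ in place of $r$. This still respects $(h,r)$, and it increases (5) by at most $\mu(v/h)/p$. ∎

*Proof of Corollary 9.* For this estimator, $R(X_k)=Hs_\varphi(\Theta_{k-1},Y_k)$. This is the preceding calculation with $g=\varphi=u_1$ and $\eta_k=0$. By (16), $e(\varphi)=\Sigma(h)-\langle\varphi,B\varphi\rangle_h$. The comparison follows from Theorem 7 and positivity of $B$. ∎

## Appendix C. Proofs for the transport formula

Assumption 10 is in force. If $J\in\mathcal J$ and $s$ is bounded and symmetric, then $\int sJ\,d\mathsf S=0$. Hence
$$
\ell_K(s)=-\int(s-Ks)J\,d\mathsf S=-\mu\big(\Gamma(s,J)\big). \tag{17}
$$

**Lemma 17.** *The set $\mathcal J$ is non-empty, and (7) holds.*

*Proof.* Let $h\in\mathcal H$. By (14), (17) and completion of the square, $\Sigma(h)\le\mu(\Gamma(J)/h)$ for every flow $J$.

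Suppose $\Sigma(h)<\infty$, and define the antisymmetric functions
$$
J^{(j)}:=\frac{hh'}{h+h'}\,(u_j-u_j')=h\,(u_j-s_{u_j}).
$$
We have $\langle u_i-u_j,(1-B)(u_i-u_j)\rangle_h=\int(x^i-x^j)^2(1-x)^{-1}\rho(dx)\to0$ as $i,j\to\infty$. By (12) and boundedness of $h$, the $J^{(j)}$ therefore converge in $L^2(\mathsf S)$ to some $J$.

Since $KJ^{(j)}=F-hB^j\varphi\to F$, the limit is a flow. Moreover,
$$
\mu\big(\Gamma(J)/h\big)=\lim_j\mu\big(h\Gamma(s_{u_j})\big)=\Sigma(h).
$$
This applies to $h=1$, because $\Sigma(1)=\operatorname{var}(K,F)<\infty$. So a flow exists, and the first inequality shows that $\Sigma(h)<\infty$ for every $h\in\mathcal H$. ∎

Let $\tau_*$ denote the supremum in (8). By (17) and the Cauchy–Schwarz inequality for $\Gamma$, we have $\tau_*\le\tau<\infty$.

Let $\mathcal S$ be the closure in $L^2(\mathsf S)$ of $\{s-Ks:s\text{ bounded and symmetric}\}$. By (17), the continuous functional $\Lambda(\sigma):=-\int\sigma J_1\,d\mathsf S$ satisfies $\Lambda(s-Ks)=\ell_K(s)$.

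**Lemma 18.** *If $\sigma\in\mathcal S$ and $K(\sigma^2)\le1$ $\mu$-a.e., then $\Lambda(\sigma)\le\tau_*$.*

*Proof.* We first represent $\sigma$ by a symmetric function. Choose bounded symmetric $s_i$ with $s_i-Ks_i\to\sigma$ in $L^2(\mathsf S)$ and $\mathsf S$-a.e., and put $g_i:=Ks_i$. Subtracting the values at $(\theta,\theta')$ and $(\theta',\theta)$ shows that $g_i(\theta')-g_i(\theta)$ converges $\mathsf S$-a.e.

Summing along a stationary $K$-chain gives the same convergence $\mu(d\theta)K^k_\theta(d\theta')$-a.e., for every $k$. Hence there is a $\theta_0$ such that $g_i-g_i(\theta_0)$ converges $K^k_{\theta_0}$-a.e. for all $k$. By irreducibility it converges $\mu$-a.e., say to $g$.

Define $s:=\lim_i[s_i-g_i(\theta_0)]$ where a finite limit exists, and $s:=0$ elsewhere. Then $s$ is symmetric, and $s(\theta,\theta')=\sigma(\theta,\theta')+g(\theta)$ $\mathsf S$-a.e. Since $K\sigma=0$, it follows that $s-Ks=\sigma$ and $\Gamma(s)\le1$ almost everywhere.

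Next we truncate. A 1-Lipschitz map does not increase variances, so $\Gamma([s]_p)\le1$ and $\Gamma(s-[s]_p)\le1$ a.e. The latter tends to zero a.e. as $p\to\infty$. By dominated convergence, $[s]_p-K[s]_p\to\sigma$ in $L^2(\mathsf S)$, and so $\ell_K([s]_p)\to\Lambda(\sigma)$.

It remains to enforce the constraint everywhere. Let $O_0:=\{\Gamma([s]_p)>1\}$ and $O_{i+1}:=O_i\cup\{\theta:K_\theta(O_i)>0\}$. By invariance, $O:=\bigcup_iO_i$ is $\mu$-null, and $K_\theta(O)=0$ for $\theta\notin O$. Replace $[s]_p$ by zero whenever either argument lies in $O$. The new function is bounded and symmetric, has the same $\ell_K$, and has $\Gamma\le1$ on all of $\mathbf T$. Thus $\ell_K([s]_p)\le\tau_*$. ∎

*Proof of Theorem 11.* **Duality.** Lemma 17 gives (7), and with it $\tau^2\le\mu(h)\Sigma(h)$ for $h\in\mathcal H$, by Cauchy–Schwarz. Since $\tau_*\le\tau$, identity (8) follows once we show that $\inf_{\mathcal H}\mu(h)\Sigma(h)\le\tau_*^2$.

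Fix $\delta\in(0,1)$, and set
$$
\mathcal H_\delta:=\{h\in\mathcal H:h\ge\delta,\ \mu(h)=1\},\qquad \Phi(\sigma,h):=2\Lambda(\sigma)-\mu\big(hK(\sigma^2)\big).
$$
By (14), $\Sigma(h)\le\sup_{\sigma\in\mathcal S}\Phi(\sigma,h)$. For $h\in\mathcal H_\delta$, this supremum may be restricted to the weakly compact ball $\mathcal S_\delta$ of radius $2\|J_1\|_{L^2(\mathsf S)}/\delta$, since $\Phi<0$ outside it.

Sion's theorem [16] permits exchanging $\inf_h$ and $\sup_\sigma$ when both sets are convex, the $\sigma$-set is compact, and the function is concave and upper semicontinuous in $\sigma$ and convex and lower semicontinuous in $h$. These conditions hold with the weak topology for $\sigma$ and the uniform norm for $h$.

Taking $h=\delta+(1-\delta)\mathbf 1_E/\mu(E)$, for sets $E$ of positive measure, shows that
$$
\sup_{h\in\mathcal H_\delta}\mu\big(hK(\sigma^2)\big)\ge(1-\delta)\|K(\sigma^2)\|_{L^\infty(\mu)}.
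$$
Combining these facts with Lemma 18 and homogeneity gives
$$
\inf_{h\in\mathcal H_\delta}\Sigma(h)\le\sup_{\sigma\in\mathcal S_\delta}\big\{2\Lambda(\sigma)-(1-\delta)\|K(\sigma^2)\|_{L^\infty(\mu)}\big\}\le\sup_{y\ge0}\big\{2\tau_*y-(1-\delta)y^2\big\}=\frac{\tau_*^2}{1-\delta}.
$$
Letting $\delta\to0$ proves (8).

**Lower bound.** Take a direction with $\Gamma(s)\le1$ and $\operatorname{var}_Qt\le1$ everywhere. Apply Lemma 15 to $(a\sqrt{c_K}\,s,\,a\sqrt{c_Q}\,t)$. For a scheme with unit budget, $I\le a^2$. Optimising over $a$ gives
$$
\mathbb V\ge\big(\sqrt{c_K}\,\ell_K(s)+\sqrt{c_Q}\,\ell_Q(t)\big)^2.
$$
By (8), $\ell_K(s)$ can approach $\tau$. Take $t=[D]_p/\sqrt v$ where $Q(D^2)<\infty$ and $v\ge1/p$, and $t=0$ elsewhere. By (15) and Fatou's lemma, $\liminf_p\ell_Q(t)\ge\mu(\sqrt v)$. Hence $\mathbb V\ge\mathbb V^{\rm opt}$.

**Upper bound.** Let $h,r\in\mathcal H$. A scheme respecting $(\alpha h,\beta r)$ has unit budget if $\alpha c_K\mu(h)+\beta c_Q\mu(r)=1$. By Theorem 7, its variance can approach $\Sigma(h)/\alpha+\mu(v/r)/\beta$. The infimum over such $\alpha,\beta>0$ is
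$$
\Big(\sqrt{c_K\,\mu(h)\Sigma(h)}+\sqrt{c_Q\,\mu(r)\mu(v/r)}\Big)^2.
$$
By (8), $\mu(h)\Sigma(h)$ can approach $\tau^2$. For $r$, take $\sqrt v$ clipped to $[1/p,p]$. Then $\mu(r)\to\mu(\sqrt v)$ and $\mu(v/r)\le\mu(\sqrt v)+\mu(v)/p$, which completes the proof. ∎

*Proof of Proposition 13.* The net mass that a flow sends from $\theta$ to $\theta'$ is $\mu(\theta)K(\theta,\theta')J(\theta,\theta')$. The flow formulation of transport on a graph therefore reads $2\mathcal W=\min_{J\in\mathcal J}\mu(K|J|)$.

Since $J(\theta,\theta)=0$ and $K(\theta,\theta)\ge1/2$, we have $(K|J|)^2\le K(J^2)/2$. The lower bound on the entries of $K$ gives $K(J^2)\le(K|J|)^2/\kappa$. Hence
$$
(K|J|)^2\le\Gamma(J)\le(K|J|)^2/\kappa.
$$
Take square roots, integrate, and minimise over $J$. ∎

## Appendix D. Proof of Theorem 14

**Candidate inputs.** Fix a countable algebra generating the $\sigma$-algebra of $\mathbf T$. Consider all inputs $(h,r,g,m)$ that are rational-valued simple functions over this algebra, with $h,r>0$. List them, with repetitions, so that the $j$th has $1/j\le h,r\le j$ and $|g|,|m|\le j$.

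For candidate $j$, the stationary mean cost of an iteration is $\kappa_j:=c_K+c_Q\mu(r)/\mu(h)$. Let
$$
\sigma_j^2:=\lim_N\frac1N\,\mathbb E_\pi\Big[\Big(\sum_{k\le N}R(X_k)\Big)^2\Big],\qquad V_j:=\kappa_j\sigma_j^2.
$$
By the proof of Proposition 4, $V_j$ is $c_K\mu(h)+c_Q\mu(r)$ times the variance (6). We claim that
$$
\inf_jV_j=\mathbb V^{\rm opt}. \tag{18}
$$

The proof of Theorem 11 gives this identity when the infimum runs over all $h,r\in\mathcal H$ and $g,m\in L^2(\mu)$. Any $h,r\in\mathcal H$ are limits in $\mu$-measure of candidate functions with uniform positive lower bounds and uniform upper bounds. Along such sequences $\mu(h)$, $\mu(r)$ and $\mu(v/r)$ converge, and $\Sigma$ is upper semicontinuous by (7). For fixed $h,r$, the terms $e$ and $\tilde e$ can be made arbitrarily small by $L^2$ approximation. This proves (18).

**The scheme.** Set $b:=\lceil n^{1/20}\rceil$. A *block* of type $j$ starts Algorithm 1 from $\lambda$ with the $j$th input, discards $\lceil\sqrt b\rceil$ iterations, and runs $b$ more. It reports the averages $\bar A,\bar C$ over those $b$ iterations, and its total cost divided by $b$, denoted $\bar\kappa$.

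In a pilot phase, simulate $\lceil\sqrt n\rceil$ independent blocks of each type $j\le1+\log n$. Writing $\mathbb P_j$ for the sample mean over blocks of type $j$, set
$$
\hat\kappa_j:=\mathbb P_j\bar\kappa,\qquad \hat\nu_j:=\frac{\mathbb P_j\bar A}{\mathbb P_j\bar C},\qquad
\hat V_j:=\hat\kappa_j\,b\,\frac{\mathbb P_j[(\bar A-\hat\nu_j\bar C)^2]}{(\mathbb P_j\bar C)^2}.
$$
Let $\hat\jmath$ minimise $\hat V_j$. Simulate $n_*:=\lfloor n/(b\hat\kappa_{\hat\jmath})\rfloor$ new independent blocks of type $\hat\jmath$, and return $E_n:=\sum_i\bar A_i/\sum_i\bar C_i$.

**Estimates for one block.** Fix an instance satisfying (a)–(c), and a direction. Unless stated otherwise, all quantities below refer to the instance perturbed by $\epsilon=n^{-1/2}$; the zero direction gives the original instance. For large $n$, conditions (a)–(c) hold for these instances with uniform constants, and with gap at least $\gamma/2$. The symbol $\tilde O$ hides powers of $\log n$, and is uniform in $j\le1+\log n$.

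Since $hh'/(h+h')\ge1/(2j)$ and $h\le j$, (12) shows that $B$ has spectral gap at least $\gamma_j:=\gamma/(4j^2)$. As $B$ is positive, its norm on centred functions is at most $1-\gamma_j$. The density of $\Theta_k$ with respect to its stationary law is $\tilde O(1)$ for all $k$. After the discarded iterations, this density differs from one by $\tilde O(e^{-\gamma_j\sqrt b})$ in $L^2$, which is smaller than every negative power of $n$.

By (c) and Minkowski's inequality, $\bar A$ and $\bar C$ have fourth moments $\tilde O(1)$. By Cauchy–Schwarz, their moments of orders one and two therefore differ from the stationary values by less than any negative power of $n$.

In stationarity, $\pi(C)=c_\xi/\mu(h)$ has reciprocal $\tilde O(1)$, and the lag-$k$ autocovariance of $R$ is $\tilde O((1-\gamma_j)^k)$. Thus $\bar R:=(\bar A-\nu^\epsilon(f)\bar C)/\pi(C)$ satisfies
$$
\mathbb E\bar R=O(n^{-1}),\qquad b\,\mathbb E[\bar R^2]=\sigma_j^2+\tilde O(b^{-1}),\qquad \mathbb E[\bar R^4]=\tilde O(1), \tag{19}
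$$
with $\sigma_j^2=\tilde O(1)$. Also, $c_K\le\bar\kappa\le\tilde O(1)$ surely, and $\mathbb E\bar\kappa=\kappa_j+\tilde O(b^{-1/2})$.

**The pilot phase.** Apply Chebyshev's inequality and a union bound to the sample moments entering the $\hat V_j$. Outside an event of probability $\tilde O(n^{-1/10})$, all of them are within $n^{-1/5}$ of their means. In that case
$$
\max_j\big(|\hat V_j-V_j|+|\hat\kappa_j-\kappa_j|\big)=\tilde O\big(bn^{-1/5}+b^{-1/2}\big)=\tilde O(n^{-1/40}). \tag{20}
$$
At the original instance, (18) and (20) give $\hat V_{\hat\jmath}\to\mathbb V^{\rm opt}$ in probability.

The pilot makes $\tilde O(b\sqrt n)=o(n)$ calls, each contributing $O(1/n)$ to the Kullback–Leibler divergence. Its laws at the original and perturbed instances therefore have total variation distance tending to zero. So the same convergence holds at the perturbed instances, where $\mathbb V^{\rm opt}$ still denotes the value at the original instance. By (20), also
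$$
\hat\kappa_{\hat\jmath}\,\sigma_{\hat\jmath}^2\to\mathbb V^{\rm opt}\qquad\text{in probability}. \tag{21}
$$

Given the pilot, the expected cost of the main phase is at most $n\,\mathbb E\bar\kappa/\hat\kappa_{\hat\jmath}$, where $\bar\kappa$ refers to a new block of type $\hat\jmath$. The ratio is always $\tilde O(1)$, and it is $1+o(1)$ outside the exceptional event. The scheme thus has unit budget.

**The main phase.** Condition on the pilot. By (19) and (21), the variable $\sqrt n\,n_*^{-1}\sum_i\bar R_i$ has mean $o(1)$ and variance tending to $\mathbb V^{\rm opt}$ in probability. The fourth moments of its independent summands add up to
$$
\tilde O(n^2/n_*^3)=\tilde O(b^3/n)\to0.
$$
Lyapunov's theorem gives convergence to $\mathcal N(0,\mathbb V^{\rm opt})$; if $\mathbb V^{\rm opt}=0$, Chebyshev's inequality suffices. Finally, $\sum_i\bar C_i/(n_*\pi(C))\to1$ in probability. Hence $\sqrt n\,[E_n-\nu^\epsilon(f)]$ converges to $\mathcal N(0,\mathbb V^{\rm opt})$ in every direction. ∎

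## Appendix E. A toy example

Let $\mathbf T=\{0,1,2,3,4\}$ and $\mu\propto(1,\delta,\delta^2,\delta,1)$, with $0<\delta\le1/2$. Define a $\mu$-reversible kernel by the following table, with the remaining mass on the diagonal.

| Transitions | Probability |
|---|---|
| $0\to1,\ 1\to2,\ 4\to3,\ 3\to2$ | $\delta/4$ |
| $1\to0,\ 2\to1,\ 3\to4,\ 2\to3$ | $1/4$ |
| $0\to4,\ 4\to0$ | $\delta^2$ |

The two modes are joined by a path over a barrier and by a rare direct jump. Take $\nu=\mu$, exact weights, $c_K=1$ and $f=\mathbf 1_{\{0\}}-\mathbf 1_{\{4\}}$. Then IS and DA both reduce to the average of $f$ along the $K$-chain.

The Poisson equation $(1-K)\hat u=f$ has the solution
$$
\hat u=a\Big(1,\ \frac1{1+\delta},\ 0,\ -\frac1{1+\delta},\ -1\Big),\qquad \frac1a=2\delta^2+\frac{\delta^2}{4(1+\delta)}.
$$
As $\delta\to0$, we have $a\sim4/(9\delta^2)$ and $\operatorname{var}(K,f)=2\mu(f\hat u)-\mu(f^2)\sim2a$.

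At the two modes, $\sqrt{\Gamma(J_1)}\sim2a\delta$. The other states contribute $O(a\delta^{3/2})$ to $\mu(\sqrt{\Gamma(J_1)})$. The middle term of (9) is therefore asymptotic to $4a^2\delta^2$.

Now let $J$ send all the mass $\mu(0)\le1/2$ along the path $0\to1\to2\to3\to4$. Since $\sqrt{\Gamma(J)(\theta)}\le\sum_{\theta'}\sqrt{K(\theta,\theta')}\,|J(\theta,\theta')|$, summing over the eight directed edges of the path gives
$$
\tau\le\mu(0)\Big(4\cdot\frac2{\sqrt\delta}+4\cdot2\Big)\le\frac{4(1+\sqrt\delta)}{\sqrt\delta}.
$$

| Scheme | Asymptotic variance per call to $K$ |
|---|---|
| IS and DA | $\sim 8/(9\delta^2)$ |
| Best weighted ensemble [20] | $\sim 64/(81\delta^2)$ |
| Theorem 14 | $\le16(1+\sqrt\delta)^2/\delta$ |

The flow $J_1$ sends most of its mass through the direct jump, whose probability is expensive to estimate wherever the calls are placed. By reversibility, the ratio of the masses of the modes can instead be read from the far more frequent transitions along the path. The gain is at least of order $1/\delta$, even though the approximation $\mu$ is perfect.
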